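# Sharp estimation in sup norm with random design and dependent, non-regular noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a regression function of Hölder smoothness $s>0$ in sup norm, from a random design with unknown density $\mu$. The errors form a stationary sequence. They need not be independent or Gaussian, and their Fisher information may be infinite. Under scaling, locality and mixing conditions we find the exact asymptotic minimax error, which in the power-law case is
$$P\,\big(\log n/(n\mu(x))\big)^{s/(\alpha s+1)} .$$
The exponent $\alpha\in(0,2]$ and the constant $P$ are determined by the Hellinger transform of the law of one error given all the others. For Gaussian white noise this is the theorem of Gaïffas (2005). The result also covers autoregressions with uniform or one-sided innovations. We need a polynomial mixing rate with exponent larger than $\alpha s$, and we show that for $\alpha<2$ this exponent cannot be lowered.

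## 1. Introduction & main results

### 1.1. The model

The data are the pairs $(X_i,Y_i)$, $1\le i\le n$, with
$$Y_i=f(X_i)+\xi_i .$$
The $X_i$ are i.i.d. with density $\mu$ on $[0,1]$. The noise $(\xi_i)_{i\in\mathbb Z}$ is strictly stationary and independent of the design. Its law is known, and its finite-dimensional marginals have densities.

Fix $s,L,Q>0$, and let $k$ be the largest integer below $s$. The class $\Sigma(s,L;I)$ consists of the functions on $I$ with $|f^{(k)}(x)-f^{(k)}(y)|\le L|x-y|^{s-k}$. We write $\Sigma^Q$ for the set of $f\in\Sigma(s,L;[0,1])$ with $\|f\|_\infty\le Q$.

**Assumption D.** There are $\nu\in(0,1]$ and $\varrho,\mu_0>0$ such that $\mu\in\Sigma(\nu,\varrho;[0,1])$ and $\mu\ge\mu_0$.

Under this assumption, Gaïffas (2005) found the exact spatially dependent minimax error for i.i.d. Gaussian $\xi_i$. We remove both independence and normality.

### 1.2. Methodology

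For two densities $p,q$ and $0<\lambda<1$, put
$$H_\lambda(p,q)=1-\int p^{1-\lambda}q^\lambda .$$
We omit the subscript when $\lambda=1/2$, so that $H(p,q)=\frac12\|\sqrt p-\sqrt q\|_2^2$.

Let $p_l$ be the density of $(\xi_{-l},\dots,\xi_l)$, and let $e_i$ be the $i$-th coordinate vector. We measure how visible a shift of a single error is by
$$H^l_\lambda(t)=H_\lambda\big(p_l,\;p_l(\cdot+te_0)\big),\qquad H_\lambda(t)=\lim_{l\to\infty}H^l_\lambda(t).$$
The limit is increasing, by Jensen's inequality, and $H_\lambda(-t)=H_{1-\lambda}(t)$. Let $\beta(j)$ be the coefficient of absolute regularity between $(\xi_i)_{i\le0}$ and $(\xi_i)_{i\ge j}$.

**Assumption N.**

- **(N1)** There is a function $v$, regularly varying at $0$ with index $\alpha\in(0,2]$, such that $H_\lambda(t)/v(t)\to\mathfrak h(\lambda)\in(0,\infty)$ as $t\downarrow0$, for each $\lambda\in(0,1)$.
- **(N2)** $\lim_{l\to\infty}\liminf_{t\to0}H^l(t)/H(t)=1$.
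- **(N3)** $\beta(j)=O(j^{-\zeta})$ for some $\zeta>\alpha s$.

We may take $v$ continuous and increasing. Condition (N2) holds for every Markov chain of finite order, since the likelihood ratio then involves finitely many coordinates.

One further condition is used only to fix the additive constant in $f$. With $\mathbf 1=(1,\dots,1)$, it reads:

- **(N4)** For some $l$, $\liminf_{t\downarrow0}H\big(p_l,p_l(\cdot+t\mathbf 1)\big)/v(t)>0$.

### 1.3. Upper and lower bounds

Set $\gamma=1/(\alpha s+1)$, and define $\psi_n$ and $r_{n,\mu}$ by
$$n\,v(\psi_n)\,\psi_n^{1/s}=\log n,\qquad r_{n,\mu}(x)=\psi_n\,\mu(x)^{-s\gamma}.$$
Then $\psi_n=n^{-s\gamma+o(1)}$. If $v(t)=t^\alpha$, then $r_{n,\mu}(x)=(\log n/(n\mu(x)))^{s/(\alpha s+1)}$.

The constant comes from an extremal problem. With $g_+$ and $g_-$ the positive and negative parts of $g$, let
$$\mathcal C(g)=\sup_{0<\lambda<1}\Big\{\mathfrak h(\lambda)\int g_+^\alpha+\mathfrak h(1-\lambda)\int g_-^\alpha\Big\},$$
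$$\kappa=\inf\big\{\mathcal C(g):\ g\in\Sigma(s,1;\mathbb R)\text{ compactly supported},\ g(0)=1\big\}.$$
We have $0<\kappa<\infty$ (see the appendix), and we put
$$P=L^{1/(\alpha s+1)}\big(2^\alpha(\alpha s+1)\,\kappa\big)^{-s/(\alpha s+1)}. \tag{1.1}$$

For an estimator $\hat f_n$ and an interval $I$, the error and the error modulo constants are
$$\mathcal E_n(I)=\sup_{x\in I}\frac{|\hat f_n(x)-f(x)|}{r_{n,\mu}(x)},\qquad \mathcal E_n^\circ(I)=\inf_{c\in\mathbb R}\,\sup_{x\in I}\frac{|\hat f_n(x)-f(x)-c|}{r_{n,\mu}(x)} .$$
We omit $I$ when $I=[0,1]$. A loss function is a continuous nondecreasing $w:[0,\infty)\to[0,\infty)$ of at most polynomial growth.

**Theorem 1 (Upper bound).** *Suppose that Assumptions D and N hold. There is an estimator, not depending on $\mu$, such that for every bounded loss function $w$,*
$$\limsup_n\ \sup_{f\in\Sigma^Q}\mathbb E_f\,w(\mathcal E_n^\circ)\le w(P).$$
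*If (N4) holds, $\mathcal E_n^\circ$ can be replaced by $\mathcal E_n$. If (N3) holds for every $\zeta$, then $w$ need not be bounded.*

**Theorem 2 (Lower bound).** *Suppose that Assumptions D and N hold. Let $\varepsilon\in(0,1)$, and let $I_n\subset[0,1]$ be intervals of length at least $n^{-\varepsilon\gamma}$. For every loss function $w$,*
$$\liminf_n\ \inf_{\hat f_n}\ \sup_{f\in\Sigma^Q}\mathbb E_f\,w\big(\mathcal E_n^\circ(I_n)\big)\ge w\big((1-\varepsilon)^{s\gamma}P\big).$$
*The infimum is over all estimators, including those that use $\mu$.*

Take $I_n=[0,1]$ and let $\varepsilon\to0$. Under D and (N1)–(N4), for the losses allowed in Theorem 1, we obtain
$$\lim_n\ \inf_{\hat f_n}\ \sup_{f\in\Sigma^Q}\mathbb E_f\,w(\mathcal E_n)=w(P).$$

### 1.4. The mixing exponent

**Proposition 1.** *Let $0<\alpha<2$ and $0<\zeta<\alpha s$. There are $c>0$ and a noise with $\beta(j)=O(j^{-\zeta})$, satisfying (N1), (N2) and (N4) with $v(t)=t^\alpha$, such that under Assumption D*
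$$\liminf_n\ \inf_{\hat f_n}\ \sup_{f\in\Sigma^Q}\mathbb P_f\big\{\|\hat f_n-f\|_\infty\ge n^c\psi_n\big\}\ge\tfrac12 .$$

Below the threshold in (N3), therefore, even the rate in Theorem 1 can fail.

### 1.5. Outline

Section 2 gives examples and relates the results to earlier work. The estimator is built in Section 3. Theorem 1 and Proposition 1 are proved in Section 4, and Theorem 2 in Section 5. The appendix treats the extremal problem.

## 2. Discussion

### 2.1. Motivation

With a random design, a local change of $f$ affects observations whose indices are sparse in time. Their neighbours in time have design points elsewhere. At such typical points $f$ can be estimated with an error that is small compared with the sup-norm error, so the neighbouring errors are almost observed. This suggests that the relevant object is the law of one error given both its past and its future. The two theorems confirm this at the level of constants.

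### 2.2. Literature

For Gaussian white noise, exact sup-norm constants are due to Korostelev (1993) when $s\le1$, and to Donoho (1994) for all $s$. Bertin (2004) treated random design with $s\le1$. The spatially dependent normalisation and the lower bound on shrinking intervals come from Gaïffas (2005), which is the closest earlier work. Gaïffas (2009) gives spatially dependent rates for degenerate designs.

For independent non-regular errors, the parametric theory is in Ibragimov and Has'minskii (1981). Rates with exponent $s/(\alpha s+1)$ for one-sided errors appear in Jirak, Meister and Reiß (2014) and in Drees, Neumeyer and Selk (2019). For independent errors with finite Fisher information, Young, Shah and Samworth (2026) adapt to the error law and reach the pointwise minimax risk up to a factor depending on smoothness and dimension.

For dependent errors and random design, Efromovich (1999), Yang (2001) and Kulik and Raimondo (2009) show, for integrated losses, that long memory mainly affects the level of $f$. Xiao, Linton, Carroll and Mammen (2003) and Linton and Mammen (2008) reduce the pointwise variance by whitening. These papers do not give exact sup-norm risks or treat non-regular rates. Our contribution is the exact risk when dependence and non-regularity occur together.

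### 2.3. About Theorem 1

If $s\le1$, every admissible $g$ satisfies $g_+(u)\ge(1-|u|^s)_+$, and this lower envelope is itself admissible. With $\mathfrak h^*=\sup_\lambda\mathfrak h(\lambda)$, it follows that
$$\kappa=2\mathfrak h^*\,\frac{\Gamma(1+1/s)\,\Gamma(1+\alpha)}{\Gamma(1+\alpha+1/s)} .$$
In particular $P=L^{1/(s+1)}(4s\mathfrak h^*)^{-s/(s+1)}$ when $s\le1$ and $\alpha=1$.

*Gaussian noise.* Let $\sigma_l^2$ be the variance of $\xi_0$ given $(\xi_j)_{0<|j|\le l}$, and suppose that $\sigma_l\downarrow\sigma_*>0$. Then $H_\lambda^l(t)=1-\exp(-\lambda(1-\lambda)t^2/(2\sigma_l^2))$, so (N1), (N2) and (N4) hold with $v(t)=t^2$. Let $\varphi_s(0)$ be the supremum of $\varphi(0)$ over $\varphi\in\Sigma(s,1;\mathbb R)$ with $\|\varphi\|_2\le1$. Rescaling and Lemma 7 give $\kappa=\varphi_s(0)^{-(2s+1)/s}/(8\sigma_*^2)$, and so
$$P=\sigma_*^{2s/(2s+1)}L^{1/(2s+1)}\varphi_s(0)\Big(\frac2{2s+1}\Big)^{s/(2s+1)} .$$
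For white noise $\sigma_*=\sigma$, and we recover the bounds of Gaïffas (2005).

*Linear autoregressions.* Let $\sum_{j=0}^m b_j\xi_{i-j}=\epsilon_i$, with $b_0=1$, be causal and stationary. Suppose the i.i.d. innovations have finite variance and satisfy (N1), with transform $H_\lambda^\epsilon$ and limit $\mathfrak h_\epsilon$. Shifting $\xi_0$ by $t$ shifts $\epsilon_j$ by $b_jt$. Hence $1-H_\lambda(t)=\prod_j(1-H^\epsilon_\lambda(b_jt))$, and
$$\mathfrak h(\lambda)=\mathfrak h_\epsilon(\lambda)\sum_j(b_j)_+^\alpha+\mathfrak h_\epsilon(1-\lambda)\sum_j(b_j)_-^\alpha .$$
The mixing is geometric (Mokkadem, 1988), and (N4) holds because $\sum_jb_j\ne0$. For standard exponential innovations, $v(t)=t$ and $\mathfrak h_\epsilon(\lambda)=\lambda$, so $\mathfrak h^*=\max\{\sum_j(b_j)_+,\sum_j(b_j)_-\}$. Thus the value $\lambda=1/2$ alone does not determine $P$.

*Nonlinear autoregressions.* Let $\xi_i=m(\xi_{i-1})+\epsilon_i$, with $\epsilon_i$ uniform on $[-\frac12,\frac12]$, $m\in C^1$ and $\sup|m'|<1$. The likelihood ratio is $0$ or $1$, according to whether the shift pushes $\epsilon_0$ or $\epsilon_1$ out of the support. Therefore $v(t)=t$ and $\mathfrak h\equiv1+\mathbb E|m'(\xi_0)|$. Two copies driven by the same innovations approach each other geometrically fast, and a maximal coupling at the last step gives geometric mixing. Condition (N4) holds because $\inf(1-m')>0$.

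### 2.4. About Theorem 2

The factor $(1-\varepsilon)^{s\gamma}$ is exact; see the remark after the proof of Theorem 1. For Gaussian white noise it improves the factor $1-\varepsilon$ of Gaïffas (2005).

The earlier proofs factorise the likelihood over disjoint bumps. No such factorisation is available here. We perturb one bump upwards and one downwards, and tilt the law of the design so that the residual vector moves as a reversible Markov chain. The law of the noise is invariant for this chain, so only single-coordinate shifts have to be controlled.

The acceptance function is a variant of the locally balanced rules of Zanella (2020). We also use the forward–backward martingale decomposition of Lyons and Zheng (1988), in a discrete form close to that of Naor, Peres, Schramm and Sheffield (2006). The final second moment argument is modelled on the mutual covering lemma of El Gamal and van der Meulen (1981).

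### 2.5. About Assumption N

Condition (N2) is a real restriction. It fails, for instance, for differenced Gaussian white noise, and it can fail for moving averages of non-regular innovations. We do not settle the borderline case $\zeta=\alpha s$. The estimator uses $s$, $L$, $Q$ and the law of the noise. It searches over nets and is not designed for fast computation.

## 3. Construction of an estimator

### 3.1. Main idea

We estimate by pairwise testing, following Le Cam (1973) and Birgé (2006), with likelihood ratios clipped as in Huber (1965). A small part of the data gives a pilot that is accurate on average. The rest is used to compare local candidates, with the pilot supplying the residuals of their neighbours in time.

### 3.2. The tests

Fix $\varepsilon\in(0,1]$; it will tend slowly to zero at the end of the proof. Choose $\eta>0$ such that $1/(2\eta)$ is an integer and
$$(1-9\eta)(1+\varepsilon/2)^{\alpha+1/s}>1. \tag{3.1}$$
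Then choose the following constants:

- $W$ as in Lemma 3;
- $l\ge1$ satisfying (4.3), and also (N4) when that is assumed;
- an integer $b\ge2l/\eta$;
- $A\ge1$ such that $\kappa_A\ge(1-\eta)\kappa$, with $\kappa_A$ as in Lemma 7.

Write $\psi=\psi_n$, $\delta=\psi/\log\log n$ and $\tau^2=(v(\delta)v(\psi))^{1/2}$. Potter's bounds for regularly varying functions give
$$v(\delta)\ll\tau^2\ll v(\psi),\qquad \delta^{-1/s}\ll n\tau^2=n^{\gamma+o(1)}. \tag{3.2}$$

Cut the indices into consecutive blocks $B$ of length $b$, discarding the remainder. Sample 1 consists of the first $\lfloor\eta n/b\rfloor$ blocks, and sample 2 of the others. Let $p$ be the density of $(\xi_1,\dots,\xi_b)$. For functions $g,g'$ on $[0,1]$ and $a\in\{1,2\}$, set
$$T_a(g,g')=\sum_{B\text{ in sample }a}\left[\log\frac{p(Y_B-g'(X_B))}{p(Y_B-g(X_B))}\right]_W .$$
Here functions act coordinatewise, $[\,\cdot\,]_W$ is truncation to $[-W,W]$, and $0/0=1$. Note that $T_a(g,g')=-T_a(g',g)$.

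By a *net* of a class on an interval $J$ we mean a maximal $\delta$-separated set of restrictions to $J$, in sup norm, whose values are then rounded to $\delta\mathbb Z$. Every member of the class is within $2\delta$ of the net.

### 3.3. The pilot

Let $\mathcal G$ be a net of $\Sigma^Q$ on $[0,1]$. Define a pseudometric $d$ by
$$d(g,g')^2=\int_{[0,1]^b}H\big(p(\cdot-g(x)),\,p(\cdot-g'(x))\big)\,dx .$$
The pilot $\tilde f$ is the first $g\in\mathcal G$, in a fixed order, such that $T_1(g,g')<0$ for all $g'\in\mathcal G$ with $d(g,g')\ge\tau$.

Let $\hat\mu$ be the histogram of the design points of sample 1, with $\lceil\log n\rceil$ equal bins. If there is no pilot, or if $\hat\mu$ vanishes somewhere, put $\hat f_n=0$. Otherwise set
$$\hat r(x)=(1+\varepsilon)P\psi\,\hat\mu(x)^{-s\gamma},\qquad h=(\max\hat r/L)^{1/s}.$$

### 3.4. The estimator

Divide $[0,1]$ into $\lceil1/h\rceil$ equal cells. For a given cell, let $J$ be the set of points of $[0,1]$ within distance $Ah$ of it. Let $\mathcal G_J$ be a net of $\Sigma^{4Q}$ on $J$, with each member extended by $\tilde f$ outside $J$. For $x$ in the cell and $g\in\mathcal G_J$, put
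$$\rho(g,x)=\max\big\{|g(x)-g'(x)|:\ g'\in\mathcal G_J,\ T_2(g,g')\ge0\big\}.$$
Keep the candidates $g$ with $\rho(g,x)\le\max\{2\hat r(x),\min_{g'}\rho(g',x)\}$. Define $\hat f_n(x)$ as the midpoint of the range of their values at $x$.

By antisymmetry, $|g(x)-g'(x)|\le\max\{\rho(g,x),\rho(g',x)\}$ for any two candidates. Hence, for every $g\in\mathcal G_J$,
$$|\hat f_n(x)-g(x)|\le\begin{cases}\hat r(x)&\text{if }\rho(g,x)\le2\hat r(x),\\ \rho(g,x)&\text{otherwise.}\end{cases} \tag{3.3}$$

## 4. Proof of Theorem 1 and Proposition 1

The positive constants $c,C$ may change from line to line. They, and all $o(\cdot)$ terms, are uniform in $f$ and depend on $\mu$ only through $\nu,\varrho,\mu_0$. We call a sequence *negligible* if it is $O(n^{-m})$ for every $m$.

### 4.1. Preparatory results

Since $\lambda\mapsto H_\lambda$ is concave and nonnegative,
$$H_\lambda\ge2\eta H\qquad\text{for }\lambda\in[\eta,1-\eta]. \tag{4.1}$$
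Concavity, (N1) and the uniform convergence theorem for regularly varying functions give
$$H_\lambda(ut)/v(t)\longrightarrow\mathfrak h(\lambda)u_+^\alpha+\mathfrak h(1-\lambda)u_-^\alpha\qquad(t\downarrow0), \tag{4.2}$$
uniformly for bounded $u$ and $\lambda\in[\eta,1-\eta]$.

For densities $p,q$, write $dm=(p+q)\,dy$ and $z=q/(p+q)$, with $z=1/2$ where both vanish. Then
$$H_\lambda(p,q)=\int F_\lambda(z)\,dm,\qquad F_\lambda(z)=\lambda z+(1-\lambda)(1-z)-z^\lambda(1-z)^{1-\lambda}.$$
Call a family $G_\lambda(z)$ *quadratic* if $G_\lambda(z)/(z-\frac12)^2$ extends continuously to $[\eta,1-\eta]\times[0,1]$. The family $F_\lambda$ is quadratic.

**Lemma 1 (localisation).** *We have $\int(z-\frac12)^2dm\le H(p,q)$. Let $\tilde p,\tilde q$ be the marginals of $p,q$ on a set of coordinates, and let $\tilde z=\tilde q/(\tilde p+\tilde q)$. For each quadratic family and each $\varepsilon'>0$ there is $C$, independent of $p,q$ and the dimension, such that for $\lambda\in[\eta,1-\eta]$,*
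$$\int|G_\lambda(z)-G_\lambda(\tilde z)|\,dm\le\varepsilon'H(p,q)+C\big(H(p,q)-H(\tilde p,\tilde q)\big).$$

Apply this to $F_\lambda$ and two nested windows, and let the larger window grow. By (N2) and (4.1), for every large $l$ there is $t_0>0$ such that
$$H^l_\lambda(t)\ge(1-\eta)H_\lambda(t)\qquad\text{for }|t|\le t_0,\ \lambda\in[\eta,1-\eta]. \tag{4.3}$$
The function $H^l$ is continuous, positive away from $0$, and tends to $1$ at infinity. So it is bounded below on $|t|\ge t_0$, and $H\le CH^l$ on $\mathbb R$.

**Lemma 2 (averages of the noise).** *There is $c_0>0$ with the following property. Fix $b$ and $C$. Let $F_{\iota,x}:\mathbb R^b\to[-C,C]$ be jointly measurable, where $\iota$ takes at most $n^C$ values and $x$ ranges over a probability space. Let $\mathcal N\subset\{0,\dots,n-b\}$. With probability at least $1-\epsilon_n$, the inequalities*
$$\Big|\sum_{i\in\mathcal N}\big(F_{\iota,x}(\xi_{i+1},\dots,\xi_{i+b})-\mathbb EF_{\iota,x}\big)\Big|\le n^{1-c_0}\,\mathbb EF_{\iota,x}^2+n^{\gamma-c_0}$$
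*hold for all $\iota$, except for a set of $x$ of measure at most $n^{-2}$. Here $\epsilon_n\to0$ uniformly over such families, and $\epsilon_n$ is negligible if (N3) holds for every $\zeta$.*

**Lemma 3 (one block).** *If $W$ is large enough in terms of $\eta$, the following holds for all densities $p,p',q$ and all $\lambda\in[\eta,1-\eta]$. The function $G=\exp(\lambda[\log(p'/p)]_W)-1$ satisfies*
$$\int Gq\le-(1-\eta)H_\lambda(p,p')+CH(p,q),\qquad\int G^2q\le C\big(H(p,p')+H(p,q)\big).$$

For $X=(X_1,\dots,X_b)$, write $p_g=p(\cdot-g(X))$. Let $\mathcal B_J$ be the event that some coordinate of $X$ lies in $J$.

**Lemma 4 (one test).** *For each $f\in\Sigma^Q$ there is a set $\Omega_n$ of noise vectors, of probability at least $1-2\epsilon_n$, on which the following holds for large $n$. Let $g,g'$ take values in $\delta\mathbb Z\cap[-5Q,5Q]$ and agree outside an interval $J$. Let $\lambda\in\{\eta,2\eta,\dots,1-\eta\}$, and let $N_a$ be the number of blocks in sample $a$. Then*
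$$\log\mathbb P_f\{T_a(g,g')\ge0\mid\xi\}\le-(1-2\eta)N_a\,\mathbb EH_\lambda(p_g,p_{g'})+Cn\,\mathbb E\big[\mathbf 1_{\mathcal B_J}H(p_f,p_g)\big]+C|J|n^{\gamma-c_0}+1 .$$

We also use the entropy bound of Kolmogorov and Tikhomirov (1959). On a fixed compact interval, a $\delta$-separated subset of a uniformly bounded part of $\Sigma(s,L)$ has at most $\exp(C\delta^{-1/s})$ elements.

Finally, the triangle inequality for $\sqrt H$ gives
$$H\big(p,p(\cdot+y)\big)\le b\sum_{i\le b}H(y_i),\qquad y\in\mathbb R^b. \tag{4.4}$$

### 4.2. Proofs of the main results

**Proof of Theorem 1.** Fix $f$, and condition on $\xi\in\Omega_n$. By Hoeffding's inequality and Assumption D, $\|\hat\mu-\mu\|_\infty=o(1)$ outside an event of negligible probability. In that case $h\asymp\psi^{1/s}$.

*Step 1: the pilot.* Take $g_1\in\mathcal G$ within $2\delta$ of $f$. By (4.4), $H(p_f,p_{g_1})\le Cv(\delta)$. Apply Lemma 4 with $J=[0,1]$ and $\lambda=1/2$. By (3.2),
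$$\mathbb P_f\{T_1(g_1,g')\ge0\mid\xi\}\le e^{-cn\tau^2}\qquad\text{whenever }d(g_1,g')\ge\tau .$$
Since $\log|\mathcal G|=o(n\tau^2)$, the function $g_1$ meets the requirement defining the pilot, outside an event of negligible probability. The pilot then exists, and antisymmetry forces $d(\tilde f,g_1)<\tau$. Hence $d(\tilde f,f)\le2\tau$.

Put $e=\tilde f-f$. Compare two points of $[0,1]^b$ that differ only in coordinate $l+1$. The triangle inequality gives
$$\iint H^l\big(e(x)-e(x')\big)\,dx\,dx'\le4\,d(\tilde f,f)^2 .$$
So there is a value $c^*=e(x')$ such that
$$\int_0^1H(e(x)-c^*)\,dx\le C\tau^2,\qquad H\big(p,p(\cdot+c^*\mathbf 1)\big)\le C\tau^2. \tag{4.5}$$
The second bound follows from the first, from (4.4), and from $d(f,f+c^*)\le d(f,\tilde f)+d(\tilde f,f+c^*)$. Also $f+c^*\in\Sigma^{4Q}$.

Under (N4), the second bound in (4.5) gives $c^*=o(1)$, and then $v(|c^*|)\le C\tau^2=o(v(\psi))$. So in that case $c^*=o(\psi)$.

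From now on we also condition on the design points of sample 1, and assume that these conclusions hold.

*Step 2: the local tests.* Fix a cell, and take $g_0\in\mathcal G_J$ within $2\delta$ of $f+c^*$ on $J$. By (4.4) and (4.5),
$$H(p_f,p_{g_0})\le C\tau^2+C\sum_{i\le b}\mathbf 1_{X_i\notin J}\,H(e(X_i)-c^*).$$
The $X_i$ are independent, so $n\,\mathbb E[\mathbf 1_{\mathcal B_J}H(p_f,p_{g_0})]\le Cnh\tau^2=o(\log n)$.

To bound $\mathbb EH_\lambda(p_{g_0},p_{g'})$ from below, keep only the event that exactly one $X_i$ lies in $J$, with $l<i\le b-l$. Write $\Delta=g_0-g'$. Lemma 4 gives, for every $g'\in\mathcal G_J$,
$$\log\mathbb P\{T_2(g_0,g')\ge0\}\le-(1-5\eta)\,n\max_\lambda\int_JH^l_\lambda(\Delta(y))\mu(y)\,dy+o(\log n). \tag{4.6}$$
The maximum is over the grid of Lemma 4.

*Step 3: distant candidates.* On $J$, each candidate is within $C\psi$ of a bounded polynomial of degree at most $k$. Rescaling $J$ and applying the entropy bound gives
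$$|\mathcal G_J|\le\delta^{-C}\exp\big(C(\psi/\delta)^{1/s}\big)\le n^C .$$

Suppose $\sup_J|\Delta|>D\psi$, where $D$ is a large constant. By Markov's inequality for polynomials, $|\Delta|\ge D\psi/4$ on a subinterval of length $ch$. So (4.6), with $\lambda=1/2$, is at most $-cD^\alpha\log n$, where $c$ does not depend on $D$.

Given $m$, we can therefore choose $D$ so that, with probability $1-O(n^{-m})$, we have $T_2(g_0,g')<0$ for all distant candidates in all cells.

*Step 4: close candidates.* By the entropy bound, $n^{o(1)}$ candidates satisfy $\sup_J|\Delta|\le D\psi$. Consider one of them with $|\Delta(x)|>2\hat r(x)$ at some point $x$ of the cell. On $J$, the function $\Delta$ is within $2\delta$ of some $\bar\Delta\in\Sigma(s,2L;J)$. Put
$$r_0=(1+\varepsilon/2)P\,r_{n,\mu}(x),\qquad h_0=(r_0/L)^{1/s},\qquad g(u)=\bar\Delta(x+h_0u)/\bar\Delta(x).$$
For large $n$ we have $|\bar\Delta(x)|\ge2r_0$ and $h_0\le h$. Thus $g(0)=1$, and $g$ has Hölder constant at most $1$.

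Suppose first that the cell is at distance at least $Ah$ from $\{0,1\}$. Then $g$ is defined on $[-A,A]$. The maximum of a nonnegative concave function over our grid is at least $1-2\eta$ times its supremum over $(0,1)$. Hence (4.2) and (4.3) give
$$n\max_\lambda\int_JH^l_\lambda(\Delta)\mu\ \ge\ (1-3\eta)\,n\mu(x)\,h_0\,v(\psi)\,(2r_0/\psi)^\alpha\kappa_A-o(\log n).$$
The sign of $\bar\Delta(x)$ does not matter, because the grid is symmetric about $1/2$. By (1.1),
$$n\mu(x)\,h_0\,v(\psi)\,(2r_0/\psi)^\alpha\kappa=(1+\varepsilon/2)^{\alpha+1/s}\,\gamma\log n .$$
By (3.1) and (4.6), the event $T_2(g_0,g')\ge0$ has probability at most $n^{-\gamma-c}$. There are $n^{\gamma+o(1)}$ cells, so the union of these events has probability $o(1)$.

There remain $O(1)$ cells near the boundary. For these, $g$ is defined on $[0,1]$ or on $[-1,0]$. The first part of Lemma 7 then bounds each probability by $n^{-c}$, which is again enough.

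*Step 5: conclusion.* With probability $1-o(1)$, we have $\rho(g_0,x)\le2\hat r(x)$ at every point of every cell. By (3.3),
$$|\hat f_n(x)-f(x)-c^*|\le\hat r(x)+2\delta\le(1+2\varepsilon)P\,r_{n,\mu}(x)-c\psi\qquad\text{for all }x .$$
Write $\mathcal E$ for $\mathcal E_n^\circ$, or for $\mathcal E_n$ under (N4). We have shown that $\mathbb P_f\{\mathcal E>(1+2\varepsilon)P\}\to0$, uniformly in $f$.

Now suppose (N3) holds for every $\zeta$. By Step 3 and (3.3), for each $m$ there is $C_m$ such that $\mathbb P_f\{\mathcal E>C_m\}=O(n^{-m})$. Moreover $\mathcal E\le C/\psi$ always. Hence $(\mathcal E-(1+2\varepsilon)P)_+\to0$ in every $L^m$.

Finally, for each integer $m$ take $\varepsilon=1/m$. Choose increasing integers $n_m$ such that, for $n\ge n_m$, the probability above is at most $1/m$, and so is the $L^m$ norm when it applies. We require this for all $f\in\Sigma^Q$ and all $\mu$ satisfying Assumption D with $\nu=\mu_0=1/m$ and $\varrho=m$. Use $\varepsilon=1/m$ when $n_m\le n<n_{m+1}$. The resulting estimator does not depend on $\mu$, and the theorem follows from the continuity and growth of $w$. ∎

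*Remark.* An interval $I_n$ of length $n^{-\varepsilon_0\gamma}$, with $0<\varepsilon_0<1$, meets $n^{(1-\varepsilon_0)\gamma+o(1)}$ cells. Replacing $P$ by $(1-\varepsilon_0)^{s\gamma}P$ in the estimator multiplies the exponent in Step 4 by $1-\varepsilon_0$. The same proof therefore shows that the bound of Theorem 2 is attained on $I_n$.

**Proof of Proposition 1.** Let $(U_i)$ be the stationary Markov chain on $(0,1]$ that stays at $u$ with probability $1-u$, and is otherwise redrawn from the density $(1+\zeta)x^\zeta$. Its invariant density is $\zeta x^{\zeta-1}$, and its mixing coefficients are $O(j^{-\zeta})$ (Doukhan, Massart and Rio, 1994).

Let $(\epsilon_i)$ be an independent i.i.d. sequence, with a density supported in $[0,1]$ and of finite Fisher information. Put
$$M_i=\lceil1/U_i\rceil,\qquad V_i=\tfrac12M_i^{-\zeta/\alpha},\qquad\xi_i=M_i+V_i\epsilon_i .$$
Then $\beta(j)=O(j^{-\zeta})$.

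For $|t|<1/2$, the likelihood ratio for a shift of $\xi_0$ depends on $\xi_0$ alone. So $H_\lambda(t)=H^0_\lambda(t)=\mathbb EH^\epsilon_\lambda(t/V_0)$. Since $H_\lambda^\epsilon(u)\le C\min(1,u^2)$ and $\alpha<2$, the substitution $U_0=t^{\alpha/\zeta}x$ and dominated convergence give
$$t^{-\alpha}H_\lambda(t)\longrightarrow\int_0^\infty H^\epsilon_\lambda(2x^{-\zeta/\alpha})\,\zeta x^{\zeta-1}dx\in(0,\infty).$$
This proves (N1), and it proves (N2) and (N4) with $l=0$.

Let $u_n=n^{-1/(1+\zeta)}/\log n$. Then
$$\mathbb P\{\min_{i\le n}U_i<u_n\}\le u_n^\zeta+nu_n^{1+\zeta}\to0,\qquad\mathbb E\big[V_0^{-2}\mathbf 1_{U_0\ge u_n}\big]\le Cu_n^{\zeta-2\zeta/\alpha}.$$
Hence $\sum_{i\le n}V_i^{-2}\le n^{a+o(1)}$ with probability tending to one, where $a=(1+2\zeta/\alpha)/(1+\zeta)$. This exponent increases with $\zeta$ and equals $(2s+1)\gamma$ at $\zeta=\alpha s$. So $a<(2s+1)\gamma$.

Compare $f_0=0$ with a bump $f_1\in\Sigma^Q$ of height $r=2n^c\psi_n$ and width $O(r^{1/s})$. Given the $X_i$ and $M_i$, the squared Hellinger distance between the two laws is at most
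$$C\sum_if_1(X_i)^2V_i^{-2}=O_P\big(r^{2+1/s}n^{a+o(1)}\big).$$
For small $c$ this tends to zero. The total variation distance between the two laws of the data therefore tends to zero, and the two-point bound gives the result. ∎

### 4.3. Proofs of Lemmas 1–4

**Proof of Lemma 1.** We have $F_{1/2}''\ge2$, so $F_{1/2}(z)-(z-\frac12)^2$ is convex and nonnegative. This gives the first claim. Since $\tilde z$ is a conditional expectation of $z$ under $m/2$, Jensen's inequality gives
$$\int(z-\tilde z)^2dm\le H(p,q)-H(\tilde p,\tilde q).$$
Write $G_\lambda=(z-\frac12)^2R_\lambda$. By uniform continuity, $|R_\lambda(z)-R_\lambda(\tilde z)|\le\varepsilon'/2+C(z-\tilde z)^2$. Since $R_\lambda$ is bounded, it follows that
$$|G_\lambda(z)-G_\lambda(\tilde z)|\le\varepsilon'(z-\tfrac12)^2+C(z-\tilde z)^2 .$$
Integrating gives the second claim. ∎

**Proof of Lemma 2.** By (N3) we can choose $a$ with $1/(1+\zeta)<a<\gamma$. Put $m=\lceil n^a\rceil$ and $c_0=(\gamma-a)/3$. Cut $\{0,\dots,n-b\}$ into consecutive groups of length $m$, and treat the even and odd groups separately.

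The stretches of noise used by groups of the same parity are at least $m-b$ apart. By Berbee's lemma (Berbee, 1979), they can be coupled with independent stretches having the same marginals, each differing from the original with probability at most $\beta(m-b)$. The event that some stretch differs has probability $O(n^{1-a-a\zeta})=o(1)$, and does not depend on $(\iota,x)$.

For the independent stretches, each group sum is bounded by $Cm$ and has variance at most $m^2\,\mathbb EF_{\iota,x}^2$. By Bernstein's inequality, the total deviation exceeds
$$C\log n\,\big(nm\,\mathbb EF_{\iota,x}^2\big)^{1/2}+Cm\log^2n$$
with probability at most $4e^{-\log^2n}$. Since $a+2c_0<\gamma$, this quantity is below the stated bound for large $n$. A union bound over $\iota$, followed by Fubini's theorem and Markov's inequality in $x$, completes the proof. ∎

**Proof of Lemma 3.** Let $z=p'/(p+p')$. Then $|G|\le C|z-\frac12|$, so $\int G^2p\le CH(p,p')$ by Lemma 1. For $W\ge2$ we have, on $\{p>0\}$,
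$$1+G\le(p'/p)^\lambda+e^{-\eta W}\mathbf 1_{z<1/4}.$$
Therefore $\int Gp\le-H_\lambda(p,p')+16e^{-\eta W}H(p,p')$. Choose $W$ such that $16e^{-\eta W}\le\eta^2$.

Next, $\|G\sqrt q\|_2\le\|G\sqrt p\|_2+C\|\sqrt q-\sqrt p\|_2$, which proves the second claim. By the Cauchy–Schwarz inequality,
$$\Big|\int G(q-p)\Big|\le\|G(\sqrt q+\sqrt p)\|_2\,\|\sqrt q-\sqrt p\|_2\le\eta^2H(p,p')+CH(p,q).$$
The first claim now follows from (4.1). ∎

**Proof of Lemma 4.** Let $\iota=(\lambda,u,u')$, where $\lambda$ is in the grid and $u,u'\in(\delta\mathbb Z\cap[-5Q,5Q])^b$. There are polynomially many such $\iota$. Let $G_\iota$ be the function of Lemma 3 for the densities $p(\cdot-u)$ and $p(\cdot-u')$. For $x\in[0,1]^b$, put $F_{\iota,x}(y)=G_\iota(y+f(x))$.

Let $\Omega_n$ be the event on which Lemma 2 holds for both samples, with $x$ distributed according to $\mu^{\otimes b}$. Given $\xi$, the blocks are independent. With $\iota(x)=(\lambda,g(x),g'(x))$, Markov's inequality and $\log(1+u)\le u$ give
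$$\log\mathbb P_f\{T_a(g,g')\ge0\mid\xi\}\le\int\sum_BF_{\iota(x),x}(\xi_B)\,\mu^{\otimes b}(dx).$$
The integrand vanishes unless a coordinate of $x$ lies in $J$, which has probability at most $C|J|$. The exceptional $x$ contribute $O(1/n)$. For the other $x$, apply Lemma 2, and then Lemma 3 with $q=p(\cdot-f(x))$. The term $n^{1-c_0}\mathbb EF^2$ is absorbed by means of (4.1), since $N_a\ge cn$. ∎

## 5. Proof of Theorem 2

As in Korostelev (1993) and Gaïffas (2005), we bound the Bayes risk over a family of bumps with random signs. We show that many sign vectors are almost as likely as the true one. In this section $p$ is a fixed finite version of the density of $\xi=(\xi_1,\dots,\xi_n)$, and the constants $\eta,A,W,l$ are chosen anew.

### 5.1. Preparatory results

Fix $0<P'<(1-\varepsilon)^{s\gamma}P$, and then $\gamma'$ such that
$$(P'/P)^{\alpha+1/s}\gamma<\gamma'<(1-\varepsilon)\gamma .$$
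Let $\eta>0$ be small. Take $g\in\Sigma(s,1;\mathbb R)$, supported in some $[-A,A]$, with $g(0)=1$ and $\mathcal C(g)\le(1+\eta)\kappa$. Choose an interval $J\subset I_n$ of length $n^{-\varepsilon\gamma}$, and put
$$\mu_*=\min_J\mu,\qquad r=P'\psi_n\mu_*^{-s\gamma},\qquad h=(r/L)^{1/s},\qquad t(u)=2rg(u).$$
By (1.1),
$$n\mu_*h\,v(2r)\,\kappa\sim(P'/P)^{\alpha+1/s}\,\gamma\log n. \tag{5.1}$$

*The family.* Place in $J$ disjoint cells $C_1,\dots,C_{2M}$ of length $h\log n$, with $M$ maximal. Then $M=n^{(1-\varepsilon)\gamma+o(1)}$. Let $x_j$ be the centre of $C_j$, and put
$$S_j=[x_j-Ah,x_j+Ah],\qquad g_j(x)=rg\Big(\frac{x-x_j}h\Big),\qquad c_j=\mathbf 1_{\alpha>1}\int g_j\,(\mu-\mu_*).$$
Draw $\theta$ uniformly among the vectors of $\{-1,1\}^{2M}$ with sum zero, and set $f_\theta=\sum_j\theta_j(g_j-c_j)$.

Each $g_j$ belongs to $\Sigma(s,L;\mathbb R)$ and satisfies $|g_j^{(k)}|\le Ch^{s-k}$. Different $S_j$ are at least $h(\log n-2A)$ apart, and $\|f_\theta\|_\infty=O(r)$. Hence $f_\theta\in\Sigma^Q$ for large $n$.

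*Flattening the design.* Using auxiliary randomness, put each index $i$ in a set $E$ with probability $(1-\mu_*/\mu(X_i))\mathbf 1_{X_i\in J}$. Let $\mathcal F$ be generated by $\theta$, $E$ and $(X_i)_{i\in E}$. Given $\mathcal F$, the remaining $X_i$ are i.i.d. and independent of $\xi$. Their density equals a constant $\mu'=(1+o(1))\mu_*$ on $J$.

*Exchanging two signs.* Fix $\theta$, and a pair $\omega=(j,j')$ with $\theta_j=1$ and $\theta_{j'}=-1$. Let $\theta^\omega$ be $\theta$ with these two signs exchanged. Define $y_0=\xi$ and
$$y_i=y_{i-1}+2(g_j-g_{j'})(X_i)\,\mathbf 1_{i\notin E}\,e_i .$$
When the data come from $f_\theta$, the residual vector under $\theta^\omega$ is
$$Y-f_{\theta^\omega}(X)=y_n+R,\qquad R_i=2(g_j-g_{j'})(X_i)\mathbf 1_{i\in E}-2(c_j-c_{j'}). \tag{5.2}$$

*The tilt.* For $\lambda\in[\eta,1-\eta]$ and $W\ge2$, to be chosen below, let
$$z_i(y,t)=\frac{p(y+te_i)}{p(y)+p(y+te_i)},\qquad a_\lambda(z)=\min\Big\{\Big(\frac z{1-z}\Big)^\lambda,\ \frac{Wz}{1-z},\ W\Big\}.$$
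Define a function $\ell_i^+$ on $[0,1]$ as follows.

- On $S_j$, it equals $a_\lambda\big(z_i(y_{i-1},2g_j(x))\big)$.
- On $C_j\setminus S_j$, it is the constant that makes $\int_{C_j}(\ell_i^+-1)=0$. This constant is $1+O(1/\log n)$.
- Outside $C_j$, it equals $1$.

Define $\ell_i^-$ in the same way on $C_{j'}$, with $1-\lambda$ and $-2g_{j'}$ in place of $\lambda$ and $2g_j$. Put
$$\Lambda_\omega^\pm=\prod_{i\notin E}\ell_i^\pm(X_i),\qquad\Lambda_\omega=\Lambda_\omega^+\Lambda_\omega^- .$$

The functions $\ell_i^\pm$ are determined by $\mathcal F$, $\xi$ and $X_1,\dots,X_{i-1}$. For functions of this kind attached to distinct cells, $\prod\ell=1+\sum(\ell-1)$, and its value at $X_i$ has conditional mean one. Consequently:

> **(M)** Any product of factors $\Lambda_\omega^\pm$ attached to distinct cells has mean one given $(\mathcal F,\xi)$, even when the factors come from different pairs $\omega$.

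In particular, given $\theta$, the measure $\mathbb Q_\omega=\Lambda_\omega\mathbb P$ is a probability, and it leaves the law of $(\mathcal F,\xi)$ unchanged.

**Lemma 5.** *Under $\mathbb Q_\omega$, given $\mathcal F$, the sequence $(y_i)$ is a Markov chain. Its kernels $\Pi_i$ are reversible for $p$, and they move with probability at most $Ch$. Each $y_i$ has density $p$, and*
$$\mathbb E_{\mathbb Q_\omega}\big(\log p(y_n)-\log p(\xi)\big)^2\le C\log n .$$

*Proof.* For $i\in E$ the kernel is the identity. For $i\notin E$ and $|u|\le A$, the chain moves from $y$

- to $y+t(u)e_i$ with probability $\mu'h\,a_\lambda(z_i(y,t(u)))\,du$;
- to $y-t(u)e_i$ with probability $\mu'h\,a_{1-\lambda}(z_i(y,-t(u)))\,du$.

Otherwise it stays at $y$. For $y'=y+te_i$,
$$p(y)\,a_\lambda(z_i(y,t))=\min\{p(y)^{1-\lambda}p(y')^\lambda,\,Wp(y),\,Wp(y')\}=p(y')\,a_{1-\lambda}(z_i(y',-t)).$$
This is detailed balance, so each $y_i$ has density $p$. For large $n$ the holding probability exceeds $1/2$, so the spectrum of $\Pi_i$ on $L^2(p)$ lies in $[0,1]$.

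Let $F$ be $\log p$ truncated to a bounded interval. We have
$$z^\lambda(1-z)^{1-\lambda}\log^2\frac z{1-z}\le C(z-\tfrac12)^2 .$$
Lemma 1 therefore gives $\langle F,(1-\Pi_i)F\rangle\le Ch\int H(t(u))\,du\le Ch\,v(2r)$.

Put $G_i=(1+\Pi_i)^{-1}F$. Then
$$F(y_i)-F(y_{i-1})=\big[G_i(y_i)-\Pi_iG_i(y_{i-1})\big]-\big[G_i(y_{i-1})-\Pi_iG_i(y_i)\big].$$
The first brackets are martingale differences. By reversibility, the second brackets are martingale differences in reversed time. Each has second moment
$$\langle F,(1-\Pi_i)(1+\Pi_i)^{-1}F\rangle\le\langle F,(1-\Pi_i)F\rangle .$$
Thus $\mathbb E_{\mathbb Q_\omega}(F(y_n)-F(y_0))^2\le Cnh\,v(2r)\le C\log n$. Fatou's lemma removes the truncation. ∎

**Lemma 6.** *If $\eta$ is small enough, we can choose $W$ and $\lambda=\lambda_n$ such that the event*
$$\mathcal A_\omega=\Big\{\Lambda_\omega^+\le n^{\gamma'},\ \ \Lambda_\omega^-\le n^{\gamma'},\ \ p(y_n+R)\ge\tfrac14e^{-(\log n)^{3/4}}p(\xi)\Big\}$$
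*satisfies $\mathbb Q_\omega(\mathcal A_\omega)\ge1-2\eta-o(1)$, uniformly in $\theta$ and $\omega$.*

*Proof.* Let $\phi(a)=a\log a-a+1$. The family $\phi\circ a_\lambda$ is quadratic. Put
$$K_i^+(y)=\int_{-A}^A\phi\big(a_\lambda(z_i(y,t(u)))\big)\,du ,$$
and define $K_i^-$ with $1-\lambda$ and $-t(u)$. By Lemma 1, $\mathbb EK_i^\pm(\xi)\le Cv(2r)$. For $l<i\le n-l$, let $\tilde K_i^\pm$ be the same functions computed from the marginal density of the coordinates $i-l,\dots,i+l$.

*Step 1: balancing the two costs.* A direct computation gives
$$(1-z)\,\phi\Big(\Big(\frac z{1-z}\Big)^\lambda\Big)=F_\lambda(z)-\lambda\,\partial_\lambda F_\lambda(z).$$
As $W\to\infty$, the function $(1-z)\phi(a_\lambda(z))$ converges to this expression uniformly on $[\eta,1-\eta]\times[0,1]$. For large $W$ it coincides with it on $\frac14\le z\le\frac34$. Fix $W$ such that the difference is at most $\eta(z-\frac12)^2$.

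By Lemma 1 and (N2), we can then fix $l$ such that, for large $n$ and all $\lambda\in[\eta,1-\eta]$,
$$\mathbb E|K_i^\pm(\xi)-\tilde K_i^\pm(\xi)|\le\eta^2v(2r),\qquad l<i\le n-l. \tag{5.3}$$

The function $\Phi(\lambda)=\int H^l_\lambda(t(u))\,du$ is smooth, concave and nonnegative on $(0,1)$. By the choice of $W$,
$$\mathbb E\tilde K_i^+(\xi)\le\Phi(\lambda)-\lambda\Phi'(\lambda)+\eta\int H(t(u))\,du,$$
$$\mathbb E\tilde K_i^-(\xi)\le\Phi(\lambda)+(1-\lambda)\Phi'(\lambda)+\eta\int H(t(u))\,du .$$
Let $\lambda$ maximise $\Phi$ on $[\eta,1-\eta]$; this is the equalisation of Chernoff (1952). There are three cases:

- at an interior maximum, $\Phi'(\lambda)=0$;
- if $\lambda=\eta$, then $0\le-\Phi'(\lambda)\le\Phi(\lambda)/(1-\eta)$;
- if $\lambda=1-\eta$, then $0\le\Phi'(\lambda)\le\Phi(\lambda)/(1-\eta)$.

In every case, both $\Phi-\lambda\Phi'$ and $\Phi+(1-\lambda)\Phi'$ are at most $\Phi(\lambda)/(1-\eta)$. By $H^l_\lambda\le H_\lambda$ and (4.2), for small $\eta$ and large $n$,
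$$\mathbb E\tilde K_i^\pm(\xi)\le(1+5\eta)\,\kappa\,v(2r). \tag{5.4}$$

*Step 2: the likelihood ratios.* Under $\mathbb Q_\omega$, the conditional mean of $\log\ell_i^+(X_i)$ given the past is $\mu'\int_{C_j}\phi(\ell_i^+)$. On $[0,W]$ we have $\phi(a)\le(a-1)^2\le C\phi(a)$. By the Cauchy–Schwarz inequality, the integral over $C_j\setminus S_j$ is therefore $O(1/\log n)$ times the integral over $S_j$, and the latter equals $hK_i^+(y_{i-1})$.

Also $a\log^2a\le C\phi(a)$ on $[0,W]$, so the martingale part of $\log\Lambda_\omega^+$ has variance $O(\log n)$. The same holds for $\Lambda_\omega^-$. Thus, under $\mathbb Q_\omega$,
$$\log\Lambda_\omega^\pm\le(1+o(1))\,\mu_*h\sum_{i\le n}K_i^\pm(y_{i-1})+O_P(\sqrt{\log n}). \tag{5.5}$$

We bound the sum using the fact that $y_{i-1}$ has density $p$. The first and last $l$ terms contribute $O_P(v(2r))$. By (5.3) and Markov's inequality, replacing $K$ by $\tilde K$ in the other terms costs at most $\eta\,nv(2r)$, outside an event of probability $\eta$ for each sign.

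Next, $\tilde K_i^\pm(y_{i-1})=\tilde K_i^\pm(\xi)$ unless the chain moved at one of the steps $i-l,\dots,i-1$. By reversibility, this has conditional probability at most $Clh$ given $y_{i-1}$. Such terms therefore have total expectation $o(nv(2r))$.

Finally, $\tilde K_i^\pm$ is a bounded nonnegative function of $2l+1$ consecutive coordinates, and $nv(2r)=n^{\gamma+o(1)}$. By Lemma 2 and (5.4),
$$\sum_i\tilde K_i^\pm(\xi)\le\big((1+5\eta)\kappa+o(1)\big)\,nv(2r)$$
with probability tending to one. Combining these bounds with (5.5) and (5.1), for small $\eta$ both $\Lambda_\omega^\pm$ are at most $n^{\gamma'}$, with $\mathbb Q_\omega$-probability at least $1-2\eta-o(1)$.

*Step 3: the remainder $R$.* Let $\Xi$ be an independent random vector whose density is the squared modulus of the unitary Fourier transform of $\sqrt p$. By Plancherel's theorem,
$$H(p,p(\cdot+y))=\mathbb E\big(1-\cos\langle y,\Xi\rangle\big).$$
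Take $0<a<\alpha$, with $a>1$ if $\alpha>1$. Uniformly in $i$ and $n$,
$$\mathbb E|\Xi_i|^a=C_a\int_0^\infty\mathbb E(1-\cos t\Xi_i)\,t^{-1-a}dt\le C_a\int_0^\infty H(t)\,t^{-1-a}dt<\infty .$$

The $R_i$ are i.i.d., and they are centred if $\alpha>1$. For independent variables $Z_i$ we have $\mathbb E|\sum Z_i|^a\le2\sum\mathbb E|Z_i|^a$ if $a\le1$. The same bound holds if $1<a\le2$ and the variables are centred (von Bahr and Esseen, 1965). Apply it conditionally on $\Xi$, and use $1-\cos x\le2|x|^a$ and Assumption D. We get
$$\mathbb E\,H(p,p(\cdot+R))\le Cn\,\mathbb E|R_1|^a\le Cnhr^a|J|^\nu=n^{(\alpha-a)s\gamma-\varepsilon\gamma\nu+o(1)} .$$
This tends to zero if $a$ is close to $\alpha$.

The vector $R$ is $\mathcal F$-measurable, and $y_n$ has density $p$ given $\mathcal F$. Hence
$$\mathbb Q_\omega\{p(y_n+R)<p(y_n)/4\}\le8\,\mathbb E\,H(p,p(\cdot+R))\to0 .$$
By Lemma 5, $\log p(y_n)\ge\log p(\xi)-(\log n)^{3/4}$ with $\mathbb Q_\omega$-probability tending to one. This completes the proof. ∎

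### 5.2. Proof of Theorem 2

We work under the original law, given $\theta$. There are $M^2$ pairs $\omega$. Put
$$Z=M^{-2}\sum_\omega\Lambda_\omega\mathbf 1_{\mathcal A_\omega}.$$
By Lemma 6, $\mathbb EZ\ge1-2\eta-o(1)$.

Suppose two pairs $\omega,\omega'$ share exactly $m\in\{0,1,2\}$ cells. On $\mathcal A_\omega$, bound by $n^{\gamma'}$ each factor of $\Lambda_\omega$ attached to a shared cell. The remaining factors of $\Lambda_\omega\Lambda_{\omega'}$ are attached to distinct cells, so (M) gives
$$\mathbb E\big[\Lambda_\omega\mathbf 1_{\mathcal A_\omega}\Lambda_{\omega'}\big]\le n^{m\gamma'} .$$
Consequently $\mathbb EZ^2\le(1+n^{\gamma'}/M)^2=1+o(1)$, and
$$\mathbb P\{Z<\tfrac12\}\le4\,\mathbb E(Z-1)^2\le16\eta+o(1).$$

On $\{Z\ge\frac12\}$, at least $M^2n^{-2\gamma'}/2$ of the events $\mathcal A_\omega$ occur. The posterior probability $\pi(\theta')$ of a sign vector $\theta'$, given $(X,Y)$, is proportional to $p(Y-f_{\theta'}(X))$. By (5.2), the true vector then satisfies
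$$\pi(\theta)\le\delta_n:=8\,e^{(\log n)^{3/4}}n^{2\gamma'}M^{-2},$$
and $\delta_n\to0$. For any estimator $\hat\theta$, it follows that
$$\mathbb P\{\hat\theta=\theta\}\le\mathbb P\{\pi(\theta)>\delta_n\}+\mathbb E\big[\pi(\hat\theta)\mathbf 1_{\pi(\hat\theta)\le\delta_n}\big]\le16\eta+o(1).$$

Given $\hat f_n$, let $\hat\theta$ assign $+1$ to the $M$ largest of the values $\hat f_n(x_j)$. Suppose that $\mathcal E_n^\circ(I_n)<P'$. Since $P'r_{n,\mu}(x_j)\le r$, there is a constant $c$ such that $|\hat f_n(x_j)-r\theta_j-c|<r$ for all $j$. Then $\hat\theta=\theta$. Hence
$$\inf_{\hat f_n}\ \sup_{f\in\Sigma^Q}\mathbb E_f\,w\big(\mathcal E_n^\circ(I_n)\big)\ge w(P')\,\big(1-16\eta-o(1)\big).$$
Let $n\to\infty$, then $\eta\to0$, and finally $P'\uparrow(1-\varepsilon)^{s\gamma}P$. ∎

## Appendix A. Facts on the extremal problem

Let $\kappa_A$ be the infimum of $\mathcal C(g)$ over $g\in\Sigma(s,1;[-A,A])$ with $g(0)=1$, the integrals being taken over $[-A,A]$.

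**Lemma 7.** *The infimum of $\int_0^1|g|^\alpha$ over $g\in\Sigma(s,1;[0,1])$ with $g(0)=1$ is positive. Moreover $\kappa_A\to\kappa$ as $A\to\infty$. In particular $0<\kappa<\infty$, and compact support may be dropped from the definition of $\kappa$.*

*Proof.* Suppose $g_m\in\Sigma(s,1;[0,1])$ and $\int_0^1|g_m|^\alpha\to0$. Write $g_m$ as its Taylor polynomial at $0$ plus a remainder. The remainders are relatively compact in $C^k$, by the Arzelà–Ascoli theorem. The polynomials have bounded $\int_0^1|\cdot|^\alpha$, and hence bounded coefficients. So $(g_m)$ is relatively compact in $C^k$, and its only limit point is $0$. Thus $g_m\to0$ in $C^k$, which proves the first claim.

Clearly $\kappa_A\le\kappa<\infty$. Let $g$ be within $1/A$ of the infimum $\kappa_A$. Since $\mathcal C(g)\ge\mathfrak h(\frac12)\int|g|^\alpha$, there are unit intervals $U_-\subset[-A,-1]$ and $U_+\subset[1,A]$ on which $\int|g|^\alpha=O(1/A)$. By the first paragraph, the $C^k$ norm of $g$ on $U_\pm$ is $o(1)$ as $A\to\infty$.

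Let $\chi$ be a smooth cutoff with values in $[0,1]$. It equals $1$ between $U_-$ and $U_+$, falls to $0$ across each of them with a fixed profile, and vanishes beyond them. By Leibniz's rule, $(\chi g)^{(k)}-\chi g^{(k)}$ has sup norm and Lipschitz constant $o(1)$. For $y\in U_\pm$ and $x\in[-A,A]$,$$|\chi g^{(k)}(x)-\chi g^{(k)}(y)|\le\chi(x)\,|g^{(k)}(x)-g^{(k)}(y)|+|g^{(k)}(y)|\,|\chi(x)-\chi(y)|\le(1+o(1))\,|x-y|^{s-k}.$$
The same bound is immediate when both points lie between $U_-$ and $U_+$. A point beyond $U_\pm$ can be replaced by the outer endpoint of that interval.

So $\chi g$ has Hölder constant $1+o(1)$ on $\mathbb R$, and $\mathcal C(\chi g)\le\mathcal C(g)$. Dilating by a factor $1+o(1)$ gives a function admissible for $\kappa$. Hence $\kappa\le(1+o(1))(\kappa_A+1/A)$. ∎
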